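# Exact Limits of Concurrent Gaussian Process Learning in Single-Input Feedback Optimization with Intermittent Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much the feedback-based gradient method of Ospina, Bastianello and Dall'Anese gains from learning its cost by Gaussian process (GP) regression at its own iterates. The setting has one input, a known quadratic output cost, a correctly specified prior, Gaussian evaluation noise, and exact output measurements lost at random. We first take a smooth prior, start the loop from rest, and let the known curvature grow. For horizons below a doubly exponential scale, the tracking error is asymptotically no smaller, in distribution, than the initial error minus the path length of the optimizer. A slow ramp attains this soft-threshold law for every stable step size and every positive reception probability. For longer horizons, we treat the unconstrained problem with a linear kernel and step size equal to the inverse curvature. We find the least expected error allowed by a given path length, with the exact constant in the exponent. After $T$ evaluations it is $\exp(-\Theta(\sqrt{\log\log T}))$ if no measurement is lost, and $(\log T)^{-\Theta(1)}$ otherwise.

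## I. Introduction

Consider a plant whose output is its scalar input plus a constant disturbance. The input should track the solution of

$$x_{*,t}\in\arg\min_{x\in\mathcal X}\ f_t(x):=\tfrac{\beta}{2}(x-r_t)^2+u(x),\tag{1}$$

where the first term penalizes deviations from a moving reference and $u$ is an unknown user cost. The method of [1] collects noisy values of $u$ at the iterates, computes the GP posterior mean $m_t$, and sets

$$x_t=\operatorname{proj}_{\mathcal X}\big[x_{t-1}-\alpha v_{t-1}\big(\beta(x_{t-1}-r_t)+m_t'(x_{t-1})\big)\big].\tag{2}$$

Here $v_{t-1}\in\{0,1\}$ indicates whether the output measurement has arrived.

Theorem 1 of [1] bounds the error $d_t:=|x_t-x_{*,t}|$ by three terms: a transient, a term in the drift $\phi_t:=|x_{*,t+1}-x_{*,t}|$, and a term in the sub-Weibull scale $\nu_{\varepsilon,t}$ of the gradient error. For GP learning, [1] argues that $\nu_{\varepsilon,t}$ is finite but does not quantify it. The natural improvement would be to show that it decays as evaluations accumulate. A moving reference appears to guarantee this, since regression along a ramp estimates a slope at rate $T^{-1/2}$.

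We show that the loop can cancel this excitation, and we compute how much improvement remains possible. In the regime of Section III, the best asymptotic law of $d_T$ for a given path length is the law of

$$\Big(d_0-\sum_{t<T}\phi_t\Big)_+ .$$

This is also the lower bound that the triangle inequality gives for a controller that never moves.

***Prior works.*** Online optimization with GP user models was studied in [2], with confidence-bound exploration, and in [3], with shape constraints. Local Bayesian optimization also follows the gradient of the posterior mean, but it chooses its evaluation points actively [4]. Lower bounds for tracking with exact gradients appear in [5].

The closest work concerns incomplete learning under certainty equivalence. Lai and Robbins [6] showed that iterated least squares can converge to a wrong control with positive probability. Related failures are known in pricing [7], [8] and in structured bandits [10]. Keskin and Zeevi [9] identified uninformative fixed points as the cause, and showed that a drifting unknown parameter may avoid them. In the other direction, sufficiently diverse random contexts make greedy methods succeed [11], [12]. To our knowledge, neither the exact error law under a moving reference nor the optimal rate for a given path length has been published.

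We borrow three ideas. A martingale of beliefs may be unable to cross an uninformative point [7]. Information about a slope comes from the distance to the mean of past actions [8]. Random linear recursions are governed by a fractional moment [13].

***Contributions.*** All results concern one input, exact output measurements, Gaussian evaluation noise and a correctly specified prior.

*C1)* For smooth priors, a start from rest, $\beta\to\infty$, and horizons below a doubly exponential scale, we prove the soft-threshold lower bound for every reference with path length $O(1/\beta)$.

*C2)* In the same regime, a slow ramp attains the bound. If the GP is not refreshed during the first half of that ramp, the normalized error tends to zero. The obstruction is therefore caused by concurrency.

*C3)* For the unconstrained problem with a linear kernel and $\alpha=1/\beta$, we determine the optimal error exponent beyond that scale. It improves when measurements are lost more often.

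Section II collects probabilistic tools. Section III states the soft-threshold law, Section IV treats long horizons, and Section V concludes. The theorems are proved in the Appendix.

*Notation.* We write $a_+=\max\{a,0\}$, and $\Rightarrow$ for convergence in distribution. $Z$ is a standard normal variable, independent of the other variables in a formula. We set $\operatorname{sgn}0=1$ and $0/0=0$.

## II. Preliminaries

**Proposition 1** *(Brownian facts, see [14]).*

(a) Let $(\mathcal G_j)$ be a filtration and let $q_j\ge0$ be $\mathcal G_j$-measurable. Let $Z_j$ be standard normal, $\mathcal G_{j+1}$-measurable and independent of $\mathcal G_j$. On an extended probability space there is a Brownian motion $B$ with $\sum_{j<k}\sqrt{q_j}Z_j=B(\sum_{j<k}q_j)$ for all $k$.

(b) Let $\tau_V$ be the first time $B$ hits $-V<0$. Then $\sqrt{(s^2-\tau_V)_+}\,|Z|$ has the law of $(s|Z|-V)_+$.

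*Proof.* For (a), interpolate the increments by independent Brownian bridges. For (b), the strong Markov property shows that the first variable exceeds $y>0$ with probability

$$\mathbb P[\tau_V<s^2,\ |B(s^2)+V|>y]=2\,\mathbb P[B(s^2)<-V-y].\qquad\square$$

Let $G$ be geometric on $\{1,2,\dots\}$ with success probability $p\in(0,1]$, and let $Y:=\sqrt G Z$. Define

$$(\theta,\psi(y)):=\begin{cases}(1/2,\ y^2/2),&p=1,\\ (1,\ \sqrt{2q}\,y),&p<1,\ \text{where } q:=\log\frac1{1-p}.\end{cases}$$

**Proposition 2** *(Sub-Weibull tail).* As $y\to\infty$, $\log\mathbb P[Y>y]=-(1+o(1))\psi(y)$.

*Proof.* The case $p=1$ is the Gaussian tail. For $p<1$, $\mathbb E e^{\lambda Y}=\mathbb Ee^{\lambda^2G/2}$ is finite when $0<\lambda<\sqrt{2q}$, which gives the upper bound. Restricting to $G=\lceil y/\sqrt{2q}\rceil$ gives the lower bound. $\square$

**Proposition 3** *(No large jumps).* Let $G_j$ be distributed as $G$ and independent of a $\sigma$-field $\mathcal F_j$. Let $\pi_j\in[0,\bar\pi]$ be $\mathcal F_j$-measurable, with $\sum_j\pi_j\le\Pi$. Then

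$$\mathbb P[\exists j:\pi_jG_j>\epsilon]\le 2\bar\pi\Pi/(p\epsilon)^2 .$$

*Proof.* Apply Markov's inequality to $\sum_j\pi_j^2G_j^2$ and use $\mathbb EG^2\le2/p^2$. $\square$

**Proposition 4** *(Fractional powers).* Let $w_0\in(0,1]$. Suppose $0\le F(w)\le1+2|w|$ for all $w$, and $F(w)=1+w$ for $|w|\le w_0$. Then, for $\gamma=1-\delta\in[1/2,1]$,

$$F(w)^\gamma\le1+\gamma w-\frac{\delta}{12}w^2+\frac4{w_0}w^2\,\mathbf 1\{|w|>w_0\}.$$

*Proof.* For $|w|\le w_0$, use Taylor's theorem: on $(-1,1]$ the second derivative of $(1+w)^\gamma$ is at most $-2^{-5/2}\delta\le-\delta/6$. For $|w|>w_0$, use $F^\gamma\le1+2|w|$ and $3|w|+w^2/24\le4w^2/w_0$. $\square$

## III. Online Algorithm with Concurrent GP Learning

The loop starts from $x_0=r_0=0$. At each time it records $z_t=u(x_t)+\sigma\varpi_t$, where $\sigma>0$. The function $m_t$ in (2) is the posterior mean given $z_0,\dots,z_{t-1}$ and $n_0$ earlier evaluations at $x_0$.

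### A. Assumptions

**Assumption 1.** The set $\mathcal X$ is a compact interval with $0$ in its interior. The cost $u$ is a centered GP with $C^2$ paths, and its law is the prior used by the algorithm. Moreover,

$$\operatorname{Cov}(u(0),u'(0))=0,\qquad s^2:=\operatorname{Var}u'(0)>0.$$

For the linear kernel, $u(x)=bx$ with $b\sim\mathcal N(0,s^2)$, we also allow $\mathcal X=\mathbb R$.

This covers every nonconstant stationary kernel with $C^2$ paths, including the squared exponential kernel of [1]. While all data lie at $0$ we have $m_t'(0)=0$. The $n_0$ earlier evaluations are therefore exactly what the loop collects if it rests for $n_0$ steps before the reference moves.

**Assumption 2.** The $v_t$ are Bernoulli with parameter $p\in(0,1]$, and the evaluation noises $\varpi_t$ are standard normal. These variables and $u$ are mutually independent.

**Assumption 3.** The step size is $\alpha=\bar\alpha/\beta$ with $\bar\alpha\in(0,2)$.

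**Assumption 4.** The reference is deterministic, and $\sum_{t<T}|r_{t+1}-r_t|\le V/\beta$ for some $V>0$ and $T\ge3$.

The *ramp* is the reference $r_t=Vt/(\beta T)$.

In all limits, the prior, $\mathcal X$, $\sigma$, $p$, $\bar\alpha$ and $V$ are fixed. Letting $\beta\to\infty$ makes the strong convexity required in [1] hold with probability tending to one. In this limit $\beta d_0\Rightarrow s|Z|$, and $\phi_t=(1+o(1))|r_{t+1}-r_t|$ with probability tending to one.

### B. Lower Bound and Its Attainment

**Theorem 1.** Let Assumptions 1–4 hold along a sequence of problems with

$$\beta\to\infty,\qquad n_0\to\infty,\qquad \log\log T=o(\beta^{1/\theta}).$$

*(i)* For any choice of references and every $y>0$,

$$\liminf\ \mathbb P[\beta d_T>y]\ \ge\ \mathbb P[s|Z|-V>y].\tag{3}$$

*(ii)* For the ramp, if $T/\beta^2\to\infty$, then $\beta d_T\Rightarrow(s|Z|-V)_+$.

*(iii)* In the setting of (ii), suppose that (2) uses $m_0$ in place of $m_t$ for $t<T/2$, while still recording evaluations. Then $\beta d_T\to0$ in probability.

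*Proof.* See Appendix A. $\square$

The limit law depends on the kernel only through $s$. It does not depend on the noise level, the step size or the reception probability. For example, let $V=s$, so that the optimizer travels one prior standard deviation. Along the ramp, learning stalls with limiting probability about $0.32$, and about $21\%$ of the initial mean error remains. No reference of the same length does better.

The proof also shows that the gradient error at time $T$ has mean absolute value at least $\mathbb E(s|Z|-V)_+-o(1)$. The sub-Weibull scale in [1] dominates the first absolute moment. Hence every valid choice of that scale satisfies

$$\nu_{\varepsilon,T}\ge\mathbb E(s|Z|-V)_+-o(1).$$

This does not contradict [1], but it shows that the gradient-error term there cannot be made to vanish with the number of evaluations in this regime.

The mechanism is as follows. Near the past samples there is a point at which an evaluation says nothing about the local slope. We call it the *anchor*. Each correction of the estimated slope is proportional to the offset of the iterate from the anchor, so estimation noise rarely changes the sign of that offset. Measured in units of variance removed, the estimated slope is a Brownian motion, and it halts once it has cancelled the motion of the reference. The reflection principle then produces the soft threshold.

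## IV. Long Horizons with a Linear Kernel

Rare sign changes eventually matter. Their frequency is set by the tail of $Y$, since an iterate held for $G$ steps is evaluated $G$ times. Define

$$\kappa:=\frac{\psi^{-1}(\log\log T)}{\sigma\beta}.$$

**Theorem 2.** Let $u(x)=bx$ with $b\sim\mathcal N(0,s^2)$, let $\mathcal X=\mathbb R$ and $\alpha=1/\beta$, and let Assumption 2 hold. Suppose that $\beta\ge1$ and $\log\log T/\beta^{1/\theta}\to\infty$. Then

$$\inf_r\ \mathbb E[\beta d_T]=\exp\big(-(1+o(1))\,V^2\kappa/2\big),\tag{4}$$

where the infimum is over references satisfying Assumption 4. The ramp achieves the right-hand side.

*Proof.* See Appendix B. $\square$

Here $\kappa\to\infty$, so (3) fails for the ramp. Thus $\log\log T\asymp\beta^{1/\theta}$ is the correct limiting scale in Theorem 1. For fixed $\beta$, (4) reads

$$\inf_r\mathbb E[d_T]=\begin{cases}\exp\Big(-(1+o(1))\dfrac{V^2}{\sigma\beta}\sqrt{\tfrac12\log\log T}\Big),&p=1,\\[2mm](\log T)^{-V^2/(2\sigma\beta\sqrt{2q})+o(1)},&p<1.\end{cases}$$

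No references of bounded path length give a polynomial rate, even if they are tailored to the horizon. The exponent also grows as $p$ decreases. Missing measurements enlarge the drift term in the bound of [1], but in this example they accelerate learning.

## V. Conclusions

For the single-input method (2), started from rest with large known curvature, the best error law for a given path length is a soft threshold of the initial error, up to a doubly exponential horizon. Beyond that horizon, we found the exact error exponent for the unconstrained linear kernel with $\alpha=1/\beta$.

These limits belong to the concurrent scheme, and Theorem 1(iii) shows that other schemes can avoid them. Coupled inputs and noisy output measurements may supply additional excitation and are not covered.

## Appendix

Positive constants $c,C$ depend only on the fixed data and on the auxiliary parameters $s_1,\epsilon$ introduced below. Terms $o(1)$ have deterministic bounds, uniform in time. Inequalities are asserted far enough along the sequence of problems.

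Write $\rho_t=\beta r_t$. For the lower bounds, we run the loop past time $T$ with $r_t=r_T$. Let $\mathcal D_t$ be the information available when $x_t$ is computed. Each sampling point is determined by the past, so the posterior is given by the usual GP formulas [15]. Set

$$b_t:=m_t'(0),\qquad\Sigma_t:=\operatorname{Var}(u'(0)\mid\mathcal D_t).$$

Let $t_0=0$, and let $t_1<t_2<\cdots$ be the times $t$ with $v_{t-1}=1$. During *epoch* $j$ the input equals $X_j:=x_{t_j}$ and is evaluated $G_j:=t_{j+1}-t_j$ times. Put

$$\mathcal F_j=\mathcal D_{t_j},\qquad\mathcal G_j=\mathcal F_j\vee\sigma(G_j),\qquad S_j=\Sigma_{t_j},\qquad\Delta_j=\rho_{t_{j+1}}-\rho_{t_j}.$$

Then $G_j$ is distributed as $G$ and is independent of $\mathcal F_j$. Since $t_T\ge T$, we have $\Sigma_T\ge S_T$.

A subscript $j$ on a mean or covariance denotes conditioning on $\mathcal F_j$. Let $\omega_j^2=\sigma^2/G_j+\operatorname{Var}_ju(X_j)$. For values or derivatives $R,R'$ of $u$,

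$$\begin{aligned}\mathbb E_{j+1}R&=\mathbb E_jR+\operatorname{Cov}_j(R,u(X_j))\,Z_j/\omega_j,\\ \operatorname{Cov}_{j+1}(R,R')&=\operatorname{Cov}_j(R,R')-\operatorname{Cov}_j(R,u(X_j))\operatorname{Cov}_j(R',u(X_j))/\omega_j^2,\end{aligned}\tag{5}$$

where $Z_j$ is standard normal and independent of $\mathcal G_j$.

### A. Proof of Theorem 1

**Step 1: Localization.** Let $H=|u'(0)|+\sup_{\mathcal X}|u''|$. By Fernique's theorem, $h^2:=\mathbb EH^2<\infty$. Let $\mathcal H_t$ be the event that $\mathbb E[H\mid\mathcal D_i]\le\beta^{1/4}$ for all $i\le t$. By Doob's inequality, $\mathcal H:=\bigcap_t\mathcal H_t$ has probability $1-o(1)$.

Let $\hat f_t$ be $f_t$ with $m_t$ in place of $u$, and let $\zeta=(1+|1-\bar\alpha|)/2<1$. On $\mathcal H_t$,

$$|\hat f_t''-\beta|\le\beta^{1/4},\qquad|1-\alpha\hat f_t''|\le\zeta,\qquad|\hat f_t'(0)|\le V+\beta^{1/4}.$$

A gradient step therefore maps $x$ to a point of modulus at most $\zeta|x|+C\beta^{-3/4}$. By induction, on $\mathcal H_t$ the projection is inactive and

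$$|x_t|\le C\beta^{-3/4},\qquad|\hat f_t'(x_t)|\le\zeta^{v_{t-1}}|\hat f_t'(x_{t-1})|.\tag{6}$$

Similarly, on $\{H\le\beta^{1/4}\}$ the optimizer is interior and $|x_{*,T}|\le C\beta^{-3/4}$. Its optimality condition gives

$$\beta(x_T-x_{*,T})=\beta x_T-\rho_T+u'(0)+O(\beta^{-1/2}).\tag{7}$$

Let $I=[-\beta^{-1/2},\beta^{-1/2}]$. Gaussian conditioning reduces variances. Hence, for $y\in I$, the posterior standard deviations of $u''(y)$, $u'(y)-u'(0)$ and $u(y)$ are at most

$$h,\qquad h\beta^{-1/2},\qquad\sigma n_0^{-1/2}+C\beta^{-1/2},\tag{8}$$

respectively. Define $K_j(y,x)=\operatorname{Cov}_j(u'(y),u(x))$. By Cauchy–Schwarz, on $I^2$,

$$\partial_xK_j=S_j+o(1),\qquad\partial_yK_j=o(1).\tag{9}$$

Fix $s_1\in(0,s)$ and define

$$\mathcal R_j=\mathcal H_{t_j}\cap\{S_j\ge s_1^2\}\in\mathcal F_j,\qquad\mathcal R_j^+=\mathcal R_j\cap\{S_{j+1}\ge s_1^2/2\}\in\mathcal G_j.$$

Note that $\mathcal R_{j+1}\subset\mathcal R_j^+$. Let $J$ be the first $j$ for which $\mathcal R_j^+$ fails, capped at $T$.

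Put $\eta_j=K_j(X_j,X_j)/\omega_j$. By (5), $S_j-S_{j+1}=K_j(0,X_j)^2/\omega_j^2$. For $j<J$,

$$|K_j(X_j,X_j)-K_j(0,X_j)|\le\int_I|\operatorname{Cov}_j(u''(y),u(X_j))|\,dy.$$

Telescoping (5) gives $\sum_j\operatorname{Cov}_j(u''(y),u(X_j))^2/\omega_j^2\le h^2$ for each $y$. Minkowski's inequality now yields

$$\sum_{j<k}\eta_j^2=s^2-S_k+o(1),\qquad k\le J.\tag{10}$$

**Step 2: The anchor moves toward the iterate, up to a negligible error.** For $j\le J$ we construct $A_j\in I$ with $K_j(A_j,A_j)=0$. Assumption 1 allows $A_0=0$. Given $A_j$ and $\mathcal R_j$, put $D_j=X_j-A_j$. By (9),

$$K_j(y,X_j)=(1+o(1))S_jD_j\quad\text{for }y\in I,\ |y-A_j|\le|D_j|.\tag{11}$$

Let $j<J$, and suppose $D_j\ge0$, the other case being symmetric. By (5),

$$K_{j+1}(X_j,X_j)=K_j(X_j,X_j)\,\sigma^2/(G_j\omega_j^2)\ge0.$$

Let $\varrho^2=\operatorname{Var}_ju(A_j)$. In the Taylor expansion of $x\mapsto\operatorname{Cov}_j(u(A_j),u(x))$ at $A_j$, the linear term vanishes. Thus

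$$\operatorname{Cov}_j(u(A_j),u(X_j))\ge\varrho^2-\varrho hD_j^2/2\ge-h^2D_j^4/16.$$

With (5) and (11), this gives

$$K_{j+1}(A_j,A_j)\le CD_j^5/\omega_j^2\le CD_j^3\eta_j^2.$$

By (9), the function $y\mapsto K_{j+1}(y,y)$ has slope at least $s_1^2/4$ on $I$. It therefore has a unique zero

$$A_{j+1}\in[A_j-CD_j^3\eta_j^2,\ X_j],\tag{12}$$

provided this interval lies in $I$. It does: by induction and (10), its points have modulus at most

$$\max_{i\le j}|X_i|+C\beta^{-3/2}\sum_{i\le j}\eta_i^2\le C\beta^{-3/4}.$$

The point $A_{j+1}$ is $\mathcal G_j$-measurable, and $|A_{j+1}-A_j|\le|D_j|$. Hence (11) gives

$$\bar\eta_j:=K_j(A_{j+1},X_j)/\omega_j=(1+o(1))\eta_j.$$

**Step 3: A multiplicative recursion.** Let $g_j=\hat f'_{t_j}$. On $\mathcal R_j$, for $j<T$, define

$$N_j=\max\{|g_j(A_j)|,|g_j(X_j)|\},\qquad\lambda_j=\frac{S_j|D_j|}{\sigma N_j}.$$

Then $N_0=0$ and $N_j\le C\beta^{1/4}$. Since $g_j'=(1+o(1))\beta$, we have $\beta|D_j|\le3N_j$, and so $\lambda_j\le C/\beta$.

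Let $j<J$. By (5),

$$g_{j+1}(y)=g_j(y)+K_j(y,X_j)Z_j/\omega_j-\Delta_j.$$

Let $\hat a_j$ be the point of $[-N_j,N_j]$ nearest to $g_j(A_{j+1})$. Since $g_j$ is increasing and $2\beta$-Lipschitz, (12) gives $|g_j(A_{j+1})-\hat a_j|\le C\beta^{-1/2}\eta_j^2$. Set

$$W_j=\operatorname{sgn}(\hat a_j)\,\bar\eta_jZ_j/N_j,\qquad\ell_j=|\Delta_j|+C\beta^{-1/2}\eta_j^2.$$

Then

$$|g_{j+1}(A_{j+1})|\le\big||\hat a_j|+N_jW_j\big|+\ell_j\le N_j\max\{1+W_j,|W_j|\}+\ell_j.$$

If $j+1<J$, then (6) also gives $|g_{j+1}(X_{j+1})|\le N_j(\zeta+2|W_j|)+\ell_j$. In that case

$$N_{j+1}\le N_jF(W_j)+\ell_j,\qquad F(w):=\max\{1+w,\ \zeta+2|w|\}.\tag{13}$$

This $F$ satisfies Proposition 4 with $w_0=(1-\zeta)/3$. Moreover, (8) gives $\sigma^2/G_j\le\omega_j^2\le\sigma^2+o(1)$. Hence, for $j<J$,

$$\tfrac12\lambda_j|Z_j|\le|W_j|\le2\lambda_j\sqrt{G_j}\,|Z_j|.\tag{14}$$

Next we rule out large jumps of $S_j$. On $\mathcal R_j$, let $\pi_j=K_j(0,X_j)^2/\sigma^2$, and set $\pi_j=0$ otherwise. By (9) and $K_j(A_j,A_j)=0$, we have $\pi_j\le C/\beta$. On $\mathcal R_j$,

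$$\pi_j/2\le S_j-S_{j+1}\le\pi_jG_j.$$

Thus $\mathcal R_j\cap\{G_j=1\}\subset\mathcal R_j^+$ and $\sum_{j<T}\pi_j\le2s^2$. Proposition 3 gives

$$\mathbb P\Big[\bigcup_{j<T}(\mathcal R_j\setminus\mathcal R_j^+)\Big]=o(1).\tag{15}$$

**Step 4: Large multipliers contribute little.** Take $\delta=1/(\beta\log T)$ and $\gamma=1-\delta$. By Hölder's inequality and (10),

$$\sum_{j<J}\ell_j^\gamma\le T^\delta\Big(\sum_{j<J}\ell_j\Big)^\gamma\le V+o(1).$$

Raise (13) to the power $\gamma$, apply subadditivity and Proposition 4, and sum. In the last epoch, use only that the right side of (13) is nonnegative. For all $k\le J$ we obtain

$$0\le V+o(1)+M_k-\Gamma_k+\Phi_k,\tag{16}$$

where

$$M_k=\gamma\sum_{j<k}N_j^\gamma W_j,\qquad\Gamma_k=\frac\delta{12}\sum_{j<k}N_j^\gamma W_j^2,\qquad\Phi_k=\frac4{w_0}\sum_{j<k}N_j^\gamma W_j^2\mathbf 1\{|W_j|>w_0\}.$$

On $\mathcal R_j$, (14), Cauchy–Schwarz and Proposition 2 give

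$$\mathbb E_j[W_j^2;\mathcal R_j^+]\ge p\lambda_j^2/4,$$

$$\mathbb E_j[W_j^2;\mathcal R_j^+,|W_j|>w_0]\le4\lambda_j^2\,\mathbb E[Y^2;|Y|>c\beta]\le\lambda_j^2e^{-c\beta^{1/\theta}}.$$

The horizon assumption implies $\log(1/\delta)=o(\beta^{1/\theta})$. Therefore $\mathbb E\Phi_J=o(1)\,\mathbb E\Gamma_J$. Both expectations are finite, and $\mathbb EM_J=0$. Taking expectations in (16) gives $\mathbb E\Gamma_J=O(1)$, and hence $\mathbb E\Phi_J=o(1)$. So, with probability $1-o(1)$,

$$\min_{k\le J}M_k\ge-V-o(1).\tag{17}$$

**Step 5: Proof of (i).** Given $\mathcal G_j$, the $j$th increment of $M$ is centered Gaussian with variance $q_j=\gamma^2\bar\eta_j^2/N_j^{2\delta}$. Since $N_j\le C\beta^{1/4}$, we have $q_j\ge(1-o(1))\eta_j^2$. Let $Q_k=\sum_{j<k}q_j$. By Proposition 1(a), we may write $M_k=B(Q_k)$ for $k\le J$.

By (14), $\pi_j'/16\le q_j\le4\pi_j'G_j$, where $\pi_j'=N_j^{2\gamma}\lambda_j^2\le C\beta^{-3/2}$. Restrict $\pi_j'$ to $\mathcal R_j\cap\{Q_j\le s^2\}$. The restricted weights sum to at most $16s^2+o(1)$. By Proposition 3, with probability $1-o(1)$, every $q_j$ with $j<J$ and $Q_j\le s^2$ is at most $\beta^{-1/2}$.

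Suppose that $S_T<s_1^2$. By (15), outside an event of probability $o(1)$ we have $S_J<s_1^2$. Then (10) gives $Q_J\ge s^2-s_1^2-o(1)$. The points $Q_k$ are thus $o(1)$-dense in $[0,s^2-s_1^2]$. By (17) and continuity of $B$,

$$\limsup\mathbb P[\Sigma_T<s_1^2]\le\mathbb P\Big[\min_{[0,s^2-s_1^2]}B\ge-V\Big]=\mathbb P[(s^2-\tau_V)_+<s_1^2].\tag{18}$$

Given $\mathcal D_T$, the main term of (7) is Gaussian with variance $\Sigma_T$. Whatever its mean, its modulus stochastically dominates $\sqrt{\Sigma_T}|Z|$. Since (18) holds for every $s_1\in(0,s)$, Proposition 1(b) proves (3).

On $\mathcal H_T$, the gradient error $m_T'(x_{T-1})-u'(x_{T-1})$ is conditionally centered Gaussian with variance $\Sigma_T+o(1)$. This gives the bound on $\nu_{\varepsilon,T}$ stated in Section III.

**Step 6: Proof of (ii).** Put $\hat g_t=\hat f_t'(x_t)$. On $\mathcal H_{t+1}$, (6) gives

$$|\hat g_{t+1}|\le\zeta^{v_t}\big(|\hat g_t|+|m_{t+1}'(x_t)-m_t'(x_t)|+V/T\big).$$

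On $\mathcal H_t$, the increment of the posterior derivative is conditionally centered, with standard deviation $o(1)$ by (8). Since $\mathbb E\zeta^{v_t}<1$ and $\hat g_0=0$, it follows that $\mathbb E[|\hat g_t|;\mathcal H_t]=o(1)$. Hence

$$\sup_{t\le T}\mathbb E\big[|\beta x_t-\rho_t+b_t|;\mathcal H\big]=o(1).\tag{19}$$

By (7), $\beta(x_T-x_{*,T})-(u'(0)-b_T)$ tends to zero in probability. The variable $u'(0)-b_T$ has the law of $\sqrt{\Sigma_T}Z$. It remains to prove the converse of (18).

Let $\bar x$ be the mean of $x_0,\dots,x_{T-1}$, and let $\mathcal V=T^{-1}\sum_{t<T}\beta^2(x_t-\bar x)^2$. The variance $\Sigma_T$ depends only on the sampling points. It is at most the mean-square error of the ordinary least-squares slope when those points are regarded as fixed. The noise contributes $\sigma^2\beta^2/(T\mathcal V)$ to this error. By Cauchy–Schwarz, the Taylor remainder of $u$ contributes at most $h^2\beta^2\max_tx_t^4/\mathcal V$. Thus, on $\mathcal H$,

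$$\Sigma_T\mathcal V\le\sigma^2\beta^2/T+C/\beta=o(1).\tag{20}$$

On $\mathcal E:=\mathcal H\cap\{\Sigma_T\ge s_1^2\}$ we therefore have $\mathcal V=o(1)$. Fix a small $\epsilon>0$. By averaging, there are deterministic times $t'\le\epsilon T$ and $t''\in[(1-\epsilon)T,T)$ at which $\mathbb E[\beta|x_t-\bar x|;\mathcal E]=o(1)$. By (19), on $\mathcal E$ and outside an event of probability $o(1)$,

$$b_{t''}-b_{t'}\ge(1-3\epsilon)V.$$

The martingale $(b_t-b_{t'})_{t\ge t'}$ has conditionally Gaussian increments. On $\mathcal E$, their variances up to time $T$ sum to at most $s^2-s_1^2$. Applying Proposition 1(a) and letting $\epsilon\to0$ gives

$$\limsup\mathbb P[\Sigma_T\ge s_1^2]\le\mathbb P[\tau_V\le s^2-s_1^2].$$

Together with (18), this shows $\Sigma_T\Rightarrow(s^2-\tau_V)_+$. Proposition 1(b) proves (ii).

**Step 7: Proof of (iii).** Define $\hat f_t$ using the model actually in use. Then (6)–(8) and (20) still hold. For $t<T/2$, the argument for (19) gives $\mathbb E[|\beta x_t-\rho_t|;\mathcal H]=o(1)$. Hence $\mathcal V\ge c$ with probability $1-o(1)$, and (20) gives $\Sigma_T\to0$ in probability.

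On $\mathcal H$, the first refresh changes $\hat g_t$ by at most $C\beta^{1/4}$. Its contribution to the mean decays geometrically over the remaining steps, so (19) holds at $t=T$. The claim follows from (7). $\blacksquare$

### B. Proof of Theorem 2

Put $L=\log T$, $\Lambda=\log L$, $\varsigma=\sigma\beta$ and $y_*=\varsigma\kappa=\psi^{-1}(\Lambda)$. The hypotheses give $\kappa\to\infty$, $\varsigma\ge\sigma$, and $\kappa,\varsigma,y_*\le C\Lambda$. Fix a small $\epsilon\in(0,1/10)$.

Since $\alpha=1/\beta$, we have $\xi_j:=\beta X_j=\rho_{t_j}-b_{t_j}$. After changing the sign of $Z_j$, (5) becomes

$$\xi_{j+1}=\xi_j(1+a_jZ_j)+\Delta_j,\qquad a_j=\frac{S_j}{\sqrt{\varsigma^2/G_j+S_j\xi_j^2}},\tag{21}$$

$$S_j-S_{j+1}=a_j^2\xi_j^2,\qquad S_{j+1}^{-1}=S_j^{-1}+G_j\xi_j^2/\varsigma^2.\tag{22}$$

**Lower bound, Step 1: Reaching the critical variance.** Let $S_-=(1-2\epsilon)/\kappa$. Let $J$ now denote the first epoch with $S_J\le S_-$, capped at $T$. Define

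$$\mathcal A=\{|b_{t_J}|\le\epsilon,\ S_J\ge(1-\epsilon)S_-\}.$$

By Proposition 1(a), $\sup_j|b_{t_j}|\le\epsilon$ with probability at least $\mathbb P[\sup_{[0,s^2]}|B|\le\epsilon]>0$.

The weights $\pi_j=\varsigma^{-2}\xi_j^2\mathbf 1\{j<J,\ |b_{t_j}|\le\epsilon\}$ are at most $C$, and by (22) they sum to at most $1/S_-+C$. By Proposition 3, the probability that some $\pi_jG_j$ exceeds $\epsilon/S_-$ is $O(1/\kappa)$. Therefore $\mathbb P[\mathcal A]\ge c$.

On $\mathcal A\cap\{J=T\}$ we already have $S_T\ge c/\kappa$. From now on, condition on $\mathcal F_J$, on the event $\mathcal A\cap\{J<T\}$. There

$$|\xi_J|+\sum_{j\ge J}|\Delta_j|\le V+\epsilon.\tag{23}$$

**Lower bound, Step 2: A change of measure.** Set

$$V_1=(1+3\epsilon)(V+\epsilon),\qquad\vartheta=V_1/S_J,\qquad k_j=\vartheta a_j|\xi_j|.$$

Define $\mathbb Q$ by keeping the law of the $G_j$ and making $\tilde Z_j=Z_j+k_j$ standard normal given $\mathcal G_j$, for $J\le j<T$. By (22),

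$$\sum_jk_j^2\le\Omega:=V_1^2/S_J\le C\kappa.$$

Let $\delta=L^{-1-\epsilon/2}$, $\gamma=1-\delta$, $\Psi(x)=|x|+\epsilon|x|^\gamma$ and $W_j=a_jZ_j$. Let $\underline a_j$ be the value of $a_j$ at $G_j=1$. Then $\underline a_j\le a_j\le\underline a_j\sqrt{G_j}$ and $\underline a_j\le S_-/\varsigma$.

Apply Proposition 4 to $F(w)=|1+w|$ with $w_0=1$, once with exponent $1$ and once with exponent $\gamma$. Under $\mathbb Q$, given $\mathcal G_j$, the variable $W_j$ has mean $-a_jk_j$ and variance $a_j^2$. Using (22) and subadditivity of $\Psi$,

$$\mathbb E^{\mathbb Q}_j\big[\Psi(\xi_{j+1})+\vartheta(S_j-S_{j+1})-\Psi(\Delta_j)\big]\le\Psi(\xi_j)-\frac{\epsilon\delta}{12}|\xi_j|^\gamma\underline a_j^2+4\Psi(\xi_j)\chi_j,\tag{24}$$

where $\chi_j=\mathbb E_j^{\mathbb Q}[W_j^2;|W_j|>1]$. Since $W_j^2\le C\underline a_j^2G_j(\tilde Z_j^2+\kappa)$, Hölder's inequality gives

$$\chi_j\le C\kappa\,\underline a_j^2\ \mathbb Q[|W_j|>1\mid\mathcal F_j]^{1-\epsilon/4}.\tag{25}$$

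We distinguish two cases, using a small constant $\epsilon_1\in(0,1)$.

*Case $|\xi_j|\le\epsilon_1$.* Here $a_jk_j\le V_1\epsilon_1G_j/(\sigma y_*)$. If $|W_j|>1$, then $a_j|\tilde Z_j|>1-\epsilon$ or $a_jk_j>\epsilon$. Consequently

$$\sqrt{G_j}|\tilde Z_j|>(1+\epsilon)y_*\quad\text{or}\quad G_j>\frac{\epsilon\sigma y_*}{V_1\epsilon_1}.$$

By Proposition 2, the first event has probability at most $L^{-1-\epsilon+o(1)}$. The second is empty if $p=1$. If $p<1$, then $y_*$ is a constant multiple of $\Lambda$, and we choose $\epsilon_1$ so that the second event has probability at most $L^{-2}$. Thus (25) gives $\chi_j=o(\delta)\underline a_j^2$. Since $\Psi(\xi_j)\le2|\xi_j|^\gamma$, the negative term in (24) absorbs the last term.

*Case $|\xi_j|>\epsilon_1$.* Here we use $a_j\le C\sqrt{G_j}/\kappa$ and $a_jk_j\le C\sqrt{G_j/\kappa}$. The probability in (25) is then at most $e^{-c\kappa}$. Since $\Psi(\xi_j)\le C\xi_j^2$, the last term of (24) is at most $o(1)\xi_j^2\underline a_j^2\le o(1)(S_j-S_{j+1})$. These terms sum to $o(1)$.

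Now sum (24). By (23), Hölder's inequality and $(T+1)^\delta\to1$,

$$\vartheta\,\mathbb E^{\mathbb Q}[S_J-S_T]\le(1+\epsilon)(V+\epsilon)+o(1).$$

By the choice of $V_1$, this implies $\mathbb E^{\mathbb Q}S_T\ge\epsilon S_J$. As $S_T\le S_J$, we get $\mathbb Q[S_T\ge\epsilon S_J/2]\ge\epsilon/2$.

The log-likelihood ratio is

$$\log\frac{d\mathbb Q}{d\mathbb P}=\sum_j\big(k_j^2/2-k_j\tilde Z_j\big).$$

By Chebyshev's inequality, it exceeds $\Omega/2+2\sqrt{\Omega/\epsilon}$ with $\mathbb Q$-probability at most $\epsilon/4$. Hence

$$\mathbb P[S_T\ge\epsilon S_J/2\mid\mathcal F_J]\ge\frac\epsilon4\exp\big(-\Omega/2-2\sqrt{\Omega/\epsilon}\big).$$

Here $\Omega\le V_1^2\kappa/((1-\epsilon)(1-2\epsilon))$. Given $\mathcal D_T$, the variable $\beta(x_T-x_{*,T})$ is Gaussian with variance $\Sigma_T\ge S_T$. Thus $\mathbb E[\beta d_T]\ge\sqrt{2/\pi}\,\mathbb E\sqrt{S_T}$. All estimates are uniform in the reference, and letting $\epsilon\to0$ proves the lower bound in (4).

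**Upper bound, Step 1: The ramp reaches the critical variance early.** Continue the ramp past time $T$, so that $\Delta_j=\varphi G_j$ with $\varphi=V/T$. Let $S_+=(1+3\epsilon)/\kappa$. We claim that

$$\mathbb P[\Sigma_t\le S_+\text{ for all }t\ge\epsilon T]\ge1-C/T.\tag{26}$$

Call epoch $j$ *successful* if $S_j\le S_+$ or $|\xi_j|\ge1/L$. By (22), after $L^3$ successful epochs the variance is at most $S_+$.

Consider an unsuccessful epoch. If $G_j\le\Lambda^2$, then $a_j\ge(1+2\epsilon)\sqrt{G_j}/y_*$. Proposition 2 therefore gives

$$\mathbb E_j(a_jZ_j-1)_+\ge\frac\epsilon2\,\mathbb P[Y>(1-\epsilon)y_*,\ G\le\Lambda^2]\ge L^{-1+\epsilon-o(1)}.$$

Now take $\delta=L^{-1+\epsilon/2}$ and $\gamma=1-\delta$. Using $|x|^\gamma\ge|x|-\delta x^2$ and $a_j\le C\sqrt{G_j}$,

$$\mathbb E_j|1+a_jZ_j|^\gamma\ge1+2\,\mathbb E_j(a_jZ_j-1)_+-C\delta\ge1+\delta.$$

By (21), $\mathbb E_j|\xi_{j+1}|^\gamma\ge(1+\delta)|\xi_j|^\gamma-\varphi^\gamma/p$. Thus, at unsuccessful epochs,

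$$\mathbb E_jU_{j+1}\ge(1+\delta)U_j,\qquad U_j:=|\xi_j|^\gamma-\frac{\varphi^\gamma}{p\delta}.\tag{27}$$

Starting from any epoch and any history, we bound from below the chance of an early success. We do so in two stages.

First, require $G_j=1$ and $\operatorname{sgn}(\xi_j)Z_j\ge y_*$ for $k=\lceil4\Lambda\rceil$ consecutive epochs. This has probability at least $e^{-C\Lambda^3}$. Unless one of these epochs is successful, each gives $\xi_{j+1}\ge\xi_j+|\xi_j|+\varphi$. At the end we then have $\xi\ge2^{k-1}\varphi$, and so $U\ge\varphi^\gamma$.

Second, relabel the epoch just reached as $0$, and suppose that it is unsuccessful. Let $\tau$ be the first successful epoch and let $n=\lceil L^3\rceil$. By (27), $(1+\delta)^{-(i\wedge\tau)}U_{i\wedge\tau}$ is a submartingale. Hence

$$\varphi^\gamma\le\mathbb E[|\xi_\tau|^\gamma;\tau\le n]+(1+\delta)^{-n}.$$

By (21), $|\xi_\tau|^\gamma\le C\max_{i<n}(G_i+\sqrt{G_i}|Z_i|)$ on $\{\tau\le n\}$. The variables in this maximum have exponential tails. Truncating at $L^2$ gives

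$$\varphi^\gamma\le L^2\,\mathbb P[\tau\le n]+e^{-cL^2}.$$

We have $\varphi^\gamma\ge cT^{-1}\exp(L^{\epsilon/2})$ and $\Lambda^3=o(L^{\epsilon/2})$. Combining the two stages, any block of $k+n+1$ epochs contains a success with conditional probability at least $L^{10}/T$.

The first $\lfloor\epsilon pT/2\rfloor$ epochs contain at least $cT/L^3$ disjoint blocks. The number of successes therefore dominates a binomial variable with mean at least $cL^7$. It exceeds $L^3$ with probability at least $1-1/T$. By Chebyshev's inequality, these epochs end by time $\epsilon T$ with probability at least $1-C/T$. This proves (26).

**Upper bound, Step 2: Stalling afterwards is a large deviation.** Let $t^\circ$ be the start of the epoch containing $t$. Then $\beta x_t=\rho_{t^\circ}-b_{t^\circ}$ and $\beta x_{*,t}=\rho_t-b$. Conditioning on the sequence $(v_t)$ makes the times $t^\circ$ deterministic, and gives

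$$\mathbb E[\beta d_T]\le\mathbb E\sqrt{\Sigma_{T^\circ}}+V/(pT).$$

With probability at least $1-C/T$, the event in (26) holds and $t-t^\circ\le\epsilon T$ for all $t\le T$. Let $\mathcal E$ be the intersection of this event with $\{\Sigma_{T^\circ}>T^{-1/2}\}$. On $\mathcal E$, (22) gives

$$\sum_{t<(1-\epsilon)T}(\beta x_t)^2\le\varsigma^2\sqrt T.$$

By averaging and Markov's inequality, there are deterministic times $i\in[2\epsilon T,3\epsilon T]$ and $l\in[(1-2\epsilon)T,(1-\epsilon)T)$ such that

$$\mathbb P\big[\mathcal E,\ \max\{|\beta x_i|,|\beta x_l|\}>\epsilon\big]\le C\Lambda^2T^{-1/2}.$$

On the rest of $\mathcal E$, we have $\Sigma_{i^\circ}\le S_+$ and

$$b_{l^\circ}-b_{i^\circ}\ge V_2:=(1-6\epsilon)V-2\epsilon,$$

where $V_2>0$ for small $\epsilon$.

Condition on $(v_t)$ and on the data at time $i^\circ$. Then $b_{l^\circ}-b_{i^\circ}$ is a conditional expectation of $b-b_{i^\circ}\sim\mathcal N(0,\Sigma_{i^\circ})$. By Jensen's inequality, its moment generating function is at most that of this Gaussian. The Chernoff bound now gives

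$$\mathbb E[\beta d_T]\le s\exp\Big(-\frac{V_2^2\kappa}{2(1+3\epsilon)}\Big)+CT^{-1/4}.$$

Since $\kappa\le C\log\log T$, the last term is negligible. Letting $\epsilon\to0$ completes the proof. $\blacksquare$
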